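# On the number of solutions of two problems of Erdős and Rényi

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Among $n$ coins an unknown subset is counterfeit. Weighing a set of coins reveals how many counterfeits it contains, and all weighings must be planned in advance. A plan of $s$ weighings is an $s\times n$ matrix $M$ of zeros and ones. Following Erdős and Rényi [1], we call $M$ an *$A$-matrix* if the outcomes always identify the counterfeit coins. In their second problem the rows of $M$ are vertices of the $n$-dimensional cube, and $M$ is a *$B$-matrix* if no two vertices have the same list of distances to the rows.

The two notions can be treated together. A *relation* of an integer matrix $M$ is a nonzero vector $z\in\{-1,0,1\}^n$ with $Mz=0$, and a matrix without relations is called *detecting*. A matrix of zeros and ones is an $A$-matrix exactly when it is detecting. It is a $B$-matrix exactly when it becomes detecting on replacing every $0$ by $-1$. In particular, an $A$-matrix containing a row of ones is a $B$-matrix.

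Let $P_{s,n}(A)$ and $P_{s,n}(B)$ be the proportions of $A$-matrices and $B$-matrices among all $2^{ns}$ matrices of zeros and ones, and suppose that

$$s\sim \frac{cn}{\log_2 n}\qquad(n\to\infty).\tag{1.1}$$

It is shown in [1] that both proportions are eventually $0$ if $c<2$, and that both tend to $1$ if $c>\log_2 9\approx3.17$. Lindström [2] and Cantor and Mills [3] then proved, by explicit constructions, that the least number $A(n)$ of rows of an $A$-matrix with $n$ columns satisfies

$$A(n)\sim\frac{2n}{\log_2 n}.\tag{1.2}$$

So both problems have solutions whenever $c>2$. We ask *how many solutions there are when $2<c<\log_2 9$.*

The constant $\log_2 9$ comes from a union bound, and in view of (1.2) one might expect it to play no part in the answer. Even if a random matrix usually fails in this range, the solutions could still number $2^{(1-o(1))ns}$. A random matrix might then be repaired by changing a vanishing fraction of its entries.

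We shall show that this is not so. For every $c<\log_2 9$ there is a $\delta(c)>0$ such that, for large $n$,

$$P_{s,n}(A),\ P_{s,n}(B)\le 2^{-\delta(c)\,ns}\tag{1.3}$$

(§ 4, Theorem 2). The exponent is of order $n^2/\log n$, the order of the number of entries. The same estimate holds for the probability of being detecting when the entries are independent and have any fixed non-degenerate distribution on a finite set of integers (Theorem 1).

In § 5 (Theorem 3) we show that for $2<c<\log_2 9$

$$P_{s,n}(A),\ P_{s,n}(B)\ge 2^{-(\kappa(c)+o(1))ns},\qquad
\kappa(c)=\frac{\lambda(2-\lambda)}{c},\quad \lambda=\frac{\log_2 9-c}{\log_2 9-2}.\tag{1.4}$$

Here $\kappa(c)<1/2$, and $\kappa(c)\to0$ as $c\to\log_2 9$. Thus the logarithm of the number of solutions ceases to be asymptotic to $ns$ exactly when $c$ falls below $\log_2 9$. We do not determine the limit of $-(ns)^{-1}\log_2P_{s,n}(A)$ in the intermediate range, nor prove that it exists.

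In § 6 we apply (1.3) to two natural refinements of the random method. For $2<c<\log_2 9$, a random matrix almost always needs a positive proportion of its entries changed before it becomes a solution (Theorem 4). If we draw $N$ random weighings, where $n\le N\le 2^{o(n)}$, and make the best possible selection from them, the constant is still $\log_2 9$. Any exponentially large $N$ lowers it (Theorem 5).

The number of relations is the integral of a product of factors $1+2\cos 2\pi\theta\cdot a$, where $a$ runs through the columns. These factors change sign. Moreover, in proving (1.3) we cannot discard an event of probability $2^{-O(n)}$, such as an arithmetic dependence among the rows, although it may alter the integral considerably. We therefore count the relations with a weight, depending on the matrix, which makes the main term a sum of squares. The estimates for the error term are prepared in § 2, and the lower bound for the main term in § 3.

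## § 2. Some estimates for random matrices

In §§ 2–4, $\mu$ is a fixed probability distribution on a finite set of integers, not concentrated at one point. A *$\mu$-matrix* has independent entries with distribution $\mu$, so its columns have distribution $\mu^s$. Logarithms without a base are natural. We write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $\hat\nu(\theta)=\sum_v\nu(v)e(\theta\cdot v)$. Lebesgue measure on $\mathbb T^s$ is denoted by vol. It is preserved by $\theta\mapsto h\theta$ for each integer $h\ne0$.

We let $s\to\infty$ and put

$$\ell=\tfrac12 s\log s,\qquad m=\lceil \ell/\log 3\rceil .$$

Note that $s\log\log s=o(\ell)$. An event is *negligible* if its probability is at most $e^{-bs\ell}$ for $s\ge s_0$, where $b>0$ and $s_0$ depend only on $\mu$ and the fixed numerical parameters. The symbols $\mathbf E_z$ and $\mathbf P_z$ refer to a vector $z$ uniformly distributed on $\{-1,0,1\}^m$.

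We use the Kolmogorov–Rogozin inequality [4]: if independent integer-valued random variables have largest atoms $p_1,\dots,p_k$, then their sum takes each value with probability at most $C_0\big(\sum(1-p_j)\big)^{-1/2}$, where $C_0$ is an absolute constant.

**Lemma 1.** *For every $\gamma\in(0,1)$ there is a $\delta>0$ with the following property. If $\tau>0$, $s\ge s_0(\mu,\gamma,\tau)$, and $\nu$ is a probability distribution on $\mathbb Z^s$ with $\nu\le e^{\delta s}\mu^s$, then*
$$\operatorname{vol}\{\theta:|\hat\nu(\theta)|\ge\tau\}\le e^{-(1-\gamma)\ell}.$$

**Proof.** Choose $\omega>0$ so that $\beta=\sqrt{\max_t\mu(t)}+\sqrt\omega<1$, and put $\delta=\frac\gamma4\log\frac1\beta$. For $x$ in the support of $\nu$, let $\nu_i(\cdot\mid x)$ be the conditional distribution of the $i$-th coordinate, given that the preceding ones are $x_1,\dots,x_{i-1}$. Put

$$\beta_i(x)=\sum_t\sqrt{\nu_i(t\mid x)\mu(t)}\in(0,1].$$

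Call $i$ *frozen* for $x$ if $\nu_i(\cdot\mid x)$ has an atom larger than $1-\omega$. In that case $\beta_i(x)\le\beta$, by Cauchy's inequality applied to the remaining atoms.

The numbers $\sqrt{\nu_i(t\mid x)\mu(t)}/\beta_i(x)$ are themselves conditional probabilities. Hence

$$1=\sum_{x:\,\nu(x)>0}\frac{\sqrt{\nu(x)\mu^s(x)}}{\prod_i\beta_i(x)}\ge e^{-\delta s/2}\sum_{x:\,\nu(x)>0}\frac{\nu(x)}{\prod_i\beta_i(x)}.$$

A sample from $\nu$ therefore has more than $\gamma s/4$ frozen indices with probability at most $e^{\delta s/2}\beta^{\gamma s/4}=e^{-\delta s/2}$.

Take $s$ independent samples from $\nu$, and let $W$ be their sum. Except with probability $2^se^{-\delta s^2/4}$, the number $k$ of samples having at most $\gamma s/4$ frozen indices is at least $s/2$. Call $i$ *active* if it is unfrozen for at least $s/4$ samples. When $k\ge s/2$, an inactive index is frozen for at least $k/2$ of those $k$ samples, so at most $\gamma s/2$ indices are inactive.

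Fix $v\in\mathbb Z^s$, and reveal all the samples simultaneously, one coordinate at a time. Whether $i$ is active is known before step $i$, and the $i$-th coordinates are conditionally independent. If $i$ is active, the conditional probability that $W_i=v_i$ is at most $q=2C_0(\omega s)^{-1/2}$, which is less than $1$ for large $s$. If $a_i$ denotes the number of active indices up to $i$, it follows that $q^{-a_i}\mathbf 1[W_1=v_1,\dots,W_i=v_i]$ is a supermartingale. Thus

$$\mathbf P(W=v)\le q^{(1-\gamma/2)s}+2^se^{-\delta s^2/4}\le e^{-(1-\gamma/2)\ell+O(s)}.$$

By Parseval's identity the same bound holds for $\int|\hat\nu|^{2s}=\sum_v\mathbf P(W=v)^2$. The volume in question is at most $\tau^{-2s}$ times this integral, and the lemma follows. ∎

**Lemma 2.** *Let $X$ be an $s\times m$ $\mu$-matrix. For every $\gamma\in(0,1)$, the event*
$$\max_v\mathbf P_z(Xz=v)>e^{-(1-\gamma)\ell}$$
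*is negligible.*

**Proof.** It suffices to prove this with $5\gamma$ in place of $\gamma$, where $\gamma<1/5$. Take $\delta$ from Lemma 1, an integer $p\ge2/\gamma$, and $\tau=\frac12(36p)^{-p/2}$. Let $x_1,\dots,x_m$ be the columns of $X$. Given these, let $f_j$ be the distribution of $z_1x_1+\dots+z_jx_j$, and put

$$\Phi_j=\sum_vf_j(v)^p,\qquad \Gamma_j(a)=\Phi_j^{-1}\sum_vf_j(v)^{p/2}f_j(v+a)^{p/2}.$$

Then $\Phi_0=1$, and $\Phi_{j+1}\le\Phi_j$ by convexity.

For nonnegative $t_1,t_2,t_3$ we have

$$(t_1+t_2+t_3)^p\le2\sum_it_i^p+(36p)^{p/2}\sum_{i<k}(t_it_k)^{p/2}.$$

Indeed, let $t_1\ge t_2\ge t_3$. If $t_2\le t_1/(4p)$, the left side is at most $e^{1/2}t_1^p$. Otherwise it is at most $3^p(4pt_1t_2)^{p/2}$. We apply this to the three terms of
$$3f_{j+1}(v)=f_j(v-x_{j+1})+f_j(v)+f_j(v+x_{j+1})$$
and sum over $v$. This gives

$$\Phi_{j+1}\le3^{2-p}\Phi_j\quad\text{if}\quad \Gamma_j(x_{j+1})<2\tau\ \text{ and }\ \Gamma_j(2x_{j+1})<2\tau.\tag{2.1}$$

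Call $x_{j+1}$ *bad* if the condition in (2.1) fails.

Let $j<j_0=\lfloor(1-2\gamma)\ell/\log3\rfloor$, and fix $x_1,\dots,x_j$. We have $\Gamma_j(a)=\int\sigma(\theta)e(\theta\cdot a)\,d\theta$, where $\sigma=\big|\widehat{f_j^{p/2}}\big|^2/\Phi_j$ is a probability density. Since $f_j$ is supported on at most $3^j$ points, Cauchy's inequality gives $\sigma\le3^j$.

Suppose that for $h=1$ or $h=2$ the set $\{a:\Gamma_j(ha)\ge2\tau\}$ has $\mu^s$-measure at least $e^{-\delta s}$. Let $\nu$ be $\mu^s$ conditioned on this set. Lemma 1 gives

$$2\tau\le\int\sigma(\theta)|\hat\nu(h\theta)|\,d\theta\le\tau+3^je^{-(1-\gamma)\ell}\le\tau+e^{-\gamma\ell},$$

which is false for large $s$.

Each of the first $j_0$ columns is therefore bad with conditional probability at most $2e^{-\delta s}$, whatever the preceding columns are. The event that at least $\gamma j_0$ of them are bad has probability at most $2^{j_0}(2e^{-\delta s})^{\gamma j_0}$, and is negligible. Outside it,

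$$\max_vf_m(v)\le\Phi_m^{1/p}\le3^{-(1-2/p)(1-\gamma)j_0}\le e^{-(1-5\gamma)\ell}.\qquad∎$$

The next lemma replaces the indicator of a point by any fixed function with bounded Fourier transform.

**Lemma 3.** *Let $X$ be an $s\times m$ $\mu$-matrix. Let $K(v)=\int_{\mathbb T^s}k(\theta)e(\theta\cdot v)\,d\theta$, where $k$ is a non-random measurable function with $|k|\le1$. For every $\gamma\in(0,1)$, the event*
$$|\mathbf E_zK(Xz)|>e^{-(1-\gamma)\ell}$$
*is negligible, with constants independent of $k$.*

**Proof.** Let $\mu'$ be the distribution with $\hat\mu'=\frac12(1+|\hat\mu|^2)$. It is finitely supported and non-degenerate, and $|\hat\mu|\le\hat\mu'$. Let $X'$ be an $s\times m$ $\mu'$-matrix, and let $z^1,\dots,z^{2r}$ be independent copies of $z$. Expanding the power, averaging over $X$, and then taking absolute values, we get

$$\mathbf E_X\big|\mathbf E_zK(Xz)\big|^{2r}\le\mathbf E_{z^1,\dots,z^{2r}}\int\prod_{i\le s,\,j\le m}\Big|\hat\mu\Big(\sum_{l=1}^{2r}\theta^l_iz^l_j\Big)\Big|\,d\theta^1\cdots d\theta^{2r}.$$

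When $|\hat\mu|$ is replaced by $\hat\mu'$, the integral becomes $\mathbf P_{X'}(X'z^1=\dots=X'z^{2r}=0)$. Lemma 2, applied to $\mu'$ and $\gamma/2$, therefore gives a constant $b>0$ such that, for large $s$ and all $r\ge1$,

$$\mathbf E_X\big|\mathbf E_zK(Xz)\big|^{2r}\le\mathbf E_{X'}\big[\mathbf P_z(X'z=0)^{2r}\big]\le e^{-2r(1-\gamma/2)\ell}+e^{-bs\ell}.$$

Take $r=\lfloor bs/2\rfloor$. By Markov's inequality the event in the lemma has probability at most $2e^{-\gamma r\ell}$. ∎

In the last lemma it is essential that $\eta$ does not depend on $\gamma$.

**Lemma 4.** *For every $\alpha>0$ there is an $\eta>0$ with the following property. Let $y_1,\dots,y_{m'}$ be the columns of a $\mu$-matrix with $s$ rows, where $m'\ge\alpha\ell$, and put*
$$\Theta^+=\Big\{\theta\in\mathbb T^s:\ \sum_j\sin^2(\pi\theta\cdot y_j)\le3\eta\ell\Big\}.$$
*Then for every $\gamma\in(0,1)$ the event $\operatorname{vol}\Theta^+>e^{-(1-\gamma)\ell}$ is negligible.*

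**Proof.** The function
$$w(t)=\exp(-\Lambda\sin^2\pi t)=e^{-\Lambda/2}\exp\big(\tfrac\Lambda2\cos2\pi t\big)$$
has nonnegative Fourier coefficients $w_h$ whose sum is $1$. Choose $\Lambda$ so large that $3w_0\le e^{-2/\alpha}$, and put $\eta=1/(3\Lambda)$. Then

$$\prod_jw(\theta\cdot y_j)\ge e^{-\ell}\qquad(\theta\in\Theta^+).\tag{2.2}$$

Choose an integer $h_0$ with $\sum_{|h|>h_0}w_h\le w_0$. Let $\delta$ correspond to $\gamma/2$ in Lemma 1, and put $r=\lfloor\delta s/\Lambda\rfloor$.

Given $\theta^1,\dots,\theta^r\in\mathbb T^s$, we examine the indices $l=1,\dots,r$ in turn and accept or reject each. If $S$ is the set of indices accepted so far, put

$$Z_S=\sum_a\mu^s(a)\prod_{k\in S}w(\theta^k\cdot a),\qquad \nu_S(a)=Z_S^{-1}\mu^s(a)\prod_{k\in S}w(\theta^k\cdot a).$$

We accept $l$ if

$$\frac{Z_{S\cup\{l\}}}{Z_S}=\sum_hw_h\hat\nu_S(h\theta^l)\le3w_0.$$

This procedure does not involve the matrix.

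If $l$ is rejected, then $|\hat\nu_S(h\theta^l)|\ge w_0$ for some $h$ with $1\le h\le h_0$. Since $e^{-\Lambda}\le w\le1$, we have $\nu_S\le e^{\Lambda r}\mu^s\le e^{\delta s}\mu^s$. By Lemma 1, for given $\theta^1,\dots,\theta^{l-1}$ the rejected values of $\theta^l$ have volume at most $h_0e^{-(1-\gamma/2)\ell}$.

For the final set $S$ we have $Z_S\le(3w_0)^{|S|}$. By (2.2) and the independence of the columns,

$$\mathbf P(\theta^1,\dots,\theta^r\in\Theta^+)\le\mathbf P(\theta^l\in\Theta^+\text{ for all }l\in S)\le e^{\ell|S|}Z_S^{m'}\le e^{-\ell|S|}.$$

Integrating over the tuples and summing over the possible final sets, we obtain

$$\mathbf E(\operatorname{vol}\Theta^+)^r\le\sum_Se^{-\ell|S|}\big(h_0e^{-(1-\gamma/2)\ell}\big)^{r-|S|}\le\big((h_0+1)e^{-(1-\gamma/2)\ell}\big)^r.$$

The event in the lemma thus has probability at most $\big((h_0+1)e^{-\gamma\ell/2}\big)^r$. ∎

## § 3. A lower estimate for exponential sums

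The following lemma is deterministic. It says that an average of characters which nearly span a space of small dimension cannot be too small in mean square on $\{-1,0,1\}^m$.

**Lemma 5.** *Let $\nu$ be a probability measure on $\mathbb T^m$, and let $f(y)=\int e(\varphi\cdot y)\,d\nu(\varphi)$ for $y\in\mathbb Z^m$. Let $U$ be a linear space of complex functions on $\{0,1\}^m$ of dimension at most $d$, where $d\ge1$. Suppose that for $\nu$-almost every $\varphi$ the function $x\mapsto e(\varphi\cdot x)$ is uniformly within $\zeta$ of a member of $U$, where $4\zeta^2\sqrt d\le1$. Then*
$$\mathbf E_z|f(z)|^2\ge\frac1{4d^2}.$$

**Proof.** Fix $y\in\mathbb Z^m$ and $S\subseteq\{1,\dots,m\}$. Identify $\{0,1\}^S$ with the vectors of $\{0,1\}^m$ which vanish outside $S$, and give it the uniform probability measure. Put $u_S=x-x'$, where $x,x'$ are independent random points of $\{0,1\}^S$.

In $L^2(\{0,1\}^S)$ the functions $e_\varphi(x)=e(\varphi\cdot x)$ are unit vectors. The operator

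$$T=\int e(\varphi\cdot y)\,\langle\,\cdot\,,e_\varphi\rangle\,e_\varphi\,d\nu(\varphi)$$

has kernel $f(y+x-x')$, so the square of its Hilbert–Schmidt norm is $\mathbf E|f(y+u_S)|^2$. Let $\Pi$ be the orthogonal projection onto the space of restrictions of members of $U$. Since $1-\zeta^2\le\|\Pi e_\varphi\|^2\le1$, the number

$$\operatorname{tr}(\Pi T)=\int e(\varphi\cdot y)\,\|\Pi e_\varphi\|^2\,d\nu(\varphi)$$

differs from $f(y)$ by at most $\zeta^2$. Also $|\operatorname{tr}(\Pi T)|\le\sqrt d\,\|T\|_{HS}$. Hence

$$|f(y)|\le\zeta^2+\sqrt d\,\big(\mathbf E|f(y+u_S)|^2\big)^{1/2}.\tag{3.1}$$

We use (3.1) twice. First take $y=0$ and $S=\{1,\dots,m\}$, and call the resulting random vector $u$. Then take $y=u$, and let $S$ contain each index $j$ with $u_j=0$ independently with probability $2/3$, and no other index.

The coordinates of $u+u_S$ are independent, symmetric, and lie in $\{-1,0,1\}$. Each vanishes with probability $\frac12\big(\frac13+\frac23\cdot\frac12\big)=\frac13$. Thus $u+u_S$ is distributed as $z$. By Minkowski's inequality,

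$$1\le\zeta^2+\sqrt d\,\Big(\zeta^2+\sqrt d\,\big(\mathbf E_z|f(z)|^2\big)^{1/2}\Big)\le\tfrac12+d\,\big(\mathbf E_z|f(z)|^2\big)^{1/2}.\qquad∎$$

## § 4. An upper estimate for $P_{s,n}(A)$ and $P_{s,n}(B)$

Fix $0<\varepsilon\le1$. Put $\alpha=\varepsilon/2$, take $\eta$ from Lemma 4, and put

$$\gamma=\tfrac1{10}\min(\alpha,\eta),\qquad m'=\lceil\alpha\ell\rceil.$$

Let $M=(X\ \ Y)$ be a $\mu$-matrix with $s$ rows, where $X$ has $m$ columns and $Y$ has the $m'$ columns $y_1,\dots,y_{m'}$. For large $s$,

$$m+m'\le(1+\varepsilon)\frac{s\log s}{\log9}\le2\ell.\tag{4.1}$$

We shall show that the event that $M$ is detecting is negligible.

Let $u$ have $m'$ independent coordinates, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put

$$g(\theta)=\mathbf E_u\,e(\theta\cdot Yu)=\prod_j\cos^2(\pi\theta\cdot y_j),\qquad\Theta=\{\theta:g(\theta)\ge e^{-\eta\ell}\},$$

and for $v\in\mathbb Z^s$ define

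$$F(v)=\int_\Theta g(\theta)e(\theta\cdot v)\,d\theta,\qquad H(v)=\int_{\mathbb T^s\setminus\Theta}g(\theta)e(\theta\cdot v)\,d\theta.$$

These functions depend only on $Y$. They are real because $g$ is even, and $F(0)>0$. Their sum is $F(v)+H(v)=\mathbf P_u(v+Yu=0)$.

If $M$ is detecting, then $F(Xz)+H(Xz)$ vanishes for every nonzero $z\in\{-1,0,1\}^m$, and it equals $2^{-m'}$ for $z=0$. We multiply by the weight $F(Xz)$ and average over $z$. It follows that *every detecting $M$ satisfies*

$$\mathbf E_zF(Xz)^2+\mathbf E_z\big[F(Xz)H(Xz)\big]=3^{-m}2^{-m'}F(0)\le F(0)\,e^{-(1+6\gamma)\ell}.\tag{4.2}$$

We now estimate the two terms on the left, without assuming that $M$ is detecting.

*The second term.* We have $F(v)H(v)=\int k(\theta)e(\theta\cdot v)\,d\theta$, where $k$ is the convolution of $g\mathbf 1_\Theta$ with $g\mathbf 1_{\mathbb T^s\setminus\Theta}$. Thus $0\le k\le F(0)e^{-\eta\ell}$. Condition on $Y$, which is independent of $X$, and apply Lemma 3. Outside a negligible event,

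$$\big|\mathbf E_z[F(Xz)H(Xz)]\big|\le F(0)\,e^{-\eta\ell}e^{-(1-\gamma)\ell}\le F(0)\,e^{-(1+9\gamma)\ell}.\tag{4.3}$$

*The first term.* Put $t=(\log s)^{-1/4}$ and $\rho=(\sqrt s\log s)^{-1}$. Consider the symmetric convex set

$$C=\{\psi\in[-\rho,\rho]^s:\ |\psi\cdot a|\le t\text{ for every column }a\text{ of }M\},$$

which we also regard as a subset of $\mathbb T^s$. Let $L$ bound the absolute values in the support of $\mu$. For $\psi$ uniform on $[-\rho,\rho]^s$ and any column $a$, Hoeffding's inequality gives

$$\mathbf P(|\psi\cdot a|>t)\le2\exp\Big(-\frac{(\log s)^{3/2}}{2L^2}\Big)=o(1/\ell).$$

There are at most $2\ell$ columns, so for large $s$ the set $C$ fills at least half of this cube. Hence

$$\operatorname{vol}C\ge\rho^s=e^{-\ell-o(\ell)}.\tag{4.4}$$

On $C$ we have $g\ge(\cos\pi t)^{2m'}=e^{-o(\ell)}$. Therefore $C\subseteq\Theta$ and

$$F(0)\ge e^{-\ell-o(\ell)}.\tag{4.5}$$

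Both (4.4) and (4.5) hold uniformly for all $M$.

Choose a maximal family $\theta_1,\dots,\theta_J\in\Theta$ for which the sets $\theta_i+C$ are disjoint in $\mathbb T^s$. For $\theta\in\Theta$ we have $\sum_j\sin^2(\pi\theta\cdot y_j)\le-\log g(\theta)\le\eta\ell$. So for $\psi\in C$ and large $s$,

$$\sum_j\sin^2\big(\pi(\theta_i+\psi)\cdot y_j\big)\le2\eta\ell+2\pi^2t^2m'\le3\eta\ell.$$

The sets $\theta_i+C$ thus lie in $\Theta^+$. By Lemma 4 and (4.4), outside a negligible event,

$$J\le e^{\gamma\ell+o(\ell)}.$$

By maximality, every $\theta\in\Theta$ can be written in $\mathbb T^s$ as $\theta_i+\psi$ with $\psi\in C-C=2C$. For $x\in\{0,1\}^m$ we then have $|2\pi\psi\cdot Xx|\le4\pi tm$. Replacing $e(\psi\cdot Xx)$ by the first $m$ terms of its Taylor series causes an error of at most

$$\frac{(4\pi tm)^m}{m!}\le(4\pi et)^m\le3^{-m}\le e^{-\ell}$$

for large $s$.

Let $U$ be the space spanned by the functions $x\mapsto e(\theta_i\cdot Xx)\,Q(Xx)$, where $1\le i\le J$ and $Q$ is a monomial of degree less than $m$ in $s$ variables. We have shown that for every $\theta\in\Theta$ the function $x\mapsto e(\theta\cdot Xx)$ is uniformly within $e^{-\ell}$ of a member of $U$. Since the monomials involve only $s$ variables,

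$$\dim U\le J\binom{m+s}{s}\le Je^{O(s\log\log s)}\le e^{2\gamma\ell}.$$

Apply Lemma 5 with $d=e^{2\gamma\ell}$ and $\zeta=e^{-\ell}$. For $\nu$ take the image of the probability measure $F(0)^{-1}g\mathbf 1_\Theta\,d\theta$ under $\theta\mapsto X^{\mathsf T}\theta$, so that $f(z)=F(Xz)/F(0)$. Together with (4.5) this gives, for large $s$,

$$\mathbf E_zF(Xz)^2\ge\tfrac14F(0)^2e^{-4\gamma\ell}\ge F(0)\,e^{-(1+5\gamma)\ell}.\tag{4.6}$$

For large $s$, the inequalities (4.3) and (4.6) are incompatible with (4.2). So $M$ is detecting with probability at most $e^{-bs\ell}$, where $b=b(\mu,\varepsilon)>0$.

Finally, let $n\ge(1+\varepsilon)s\log s/\log9$ be arbitrary. By (4.1), an $s\times n$ $\mu$-matrix contains at least $n/(4\ell)$ disjoint groups of $m+m'$ columns. These groups are independent, and each must be detecting if the whole matrix is. The probability of this is at most $e^{-bns/4}$. We have established the following result.

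**Theorem 1.** *Let $\mu$ be a probability distribution on a finite set of integers, not concentrated at one point, and let $\varepsilon>0$. There are $\delta>0$ and $s_0$, depending only on $\mu$ and $\varepsilon$, such that whenever*
$$s\ge s_0,\qquad n\ge(1+\varepsilon)\frac{s\log s}{\log9},$$
*an $s\times n$ matrix with independent entries of distribution $\mu$ is detecting with probability at most $2^{-\delta ns}$.*

Now take $\mu$ uniform on $\{0,1\}$ or on $\{-1,1\}$. Let $0<c<\log_2 9$ and $s\le cn/\log_2n$. For large $n$ we have $s\le n$, and so $s\log s/\log9\le cn/\log_2 9$. Theorem 1 therefore applies if $s\ge s_0$. If $s<s_0$ and $n>2^{s_0}$, two columns coincide and the matrix is never detecting. This proves

**Theorem 2.** *For every $c$ with $0<c<\log_2 9$ there is a $\delta(c)>0$ such that, for all large $n$ and all $s$ with $1\le s\le cn/\log_2n$,*
$$P_{s,n}(A)\le2^{-\delta(c)ns},\qquad P_{s,n}(B)\le2^{-\delta(c)ns}.$$

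## § 5. Lower bounds for $P_{s,n}(A)$ and $P_{s,n}(B)$

**Theorem 3.** *Let $2<c<\log_2 9$, let $s$ satisfy (1.1), and let $\kappa(c)$ be as in (1.4). At least $2^{(1-\kappa(c)-o(1))ns}$ matrices of size $s\times n$ are both $A$-matrices and $B$-matrices.*

**Proof.** The number $\lambda$ in (1.4) satisfies $c=2\lambda+(1-\lambda)\log_2 9$. Fix $\lambda'\in(\lambda,1)$ and a positive integer $k$, and put $n_1=\lfloor\lambda'n/k\rfloor$.

Divide the columns into groups numbered $0,1,\dots,k$, where each of the groups $1,\dots,k$ has $n_1$ columns. Set one row aside and fill it with ones. Divide the other rows into groups numbered $0,1,\dots,k$, where each of the groups $1,\dots,k$ has $A(n_1)$ rows.

By (1.2), the block $(0,0)$ has $(1-\lambda'+o(1))n$ columns and $(c-2\lambda'+o(1))n/\log_2n$ rows. Since $c-2\lambda'>(1-\lambda')\log_2 9$, a proportion $1-o(1)$ of the ways of filling it are $A$-matrices, by [1].

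Put a fixed $A$-matrix in each block $(i,i)$ with $i\ge1$, and put zeros in each block $(i,j)$ with $i>j$. Put any $A$-matrix in the block $(0,0)$, and fill the blocks above the diagonal arbitrarily.

If $Mz=0$ with $z\in\{-1,0,1\}^n$, the row groups $k,k-1,\dots,0$ show successively that $z$ vanishes on the column groups $k,k-1,\dots,0$. So $M$ is an $A$-matrix. Its row of ones makes it a $B$-matrix as well.

The proportion of entries whose values we have prescribed is

$$\sum_{i=1}^k\frac{2\lambda'}{ck}\Big(1-\lambda'+\frac{i\lambda'}k\Big)+o(1)=\frac{\lambda'(2-\lambda')}c+\frac{\lambda'^2}{ck}+o(1).\tag{5.1}$$

The theorem follows on letting $\lambda'\to\lambda$ and $k\to\infty$. ∎

## § 6. Two modified forms of the random method

A random construction can often be improved by correcting its outcome, or by producing more material than is needed and keeping the best part. Theorem 2 limits what either device can achieve here.

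**Theorem 4.** *Let $2<c<\log_2 9$, and let $s$ satisfy (1.1). For a uniformly random $s\times n$ matrix of zeros and ones, let $D$ be the least number of entries that must be changed to obtain an $A$-matrix. There is a $\delta'(c)>0$ such that, with probability tending to $1$,*
$$\delta'(c)\,ns\le D\le(\kappa(c)+o(1))\,ns.$$
*The same holds for $B$-matrices.*

**Theorem 5.** *Draw $N$ independent uniformly random rows from $\{0,1\}^n$, and let $A(n;N)$ be the least number of them that form an $A$-matrix.*

*(a) If $n\le N\le2^{o(n)}$, then $A(n;N)\log_2n/n$ tends to $\log_2 9$ in probability.*

*(b) If $N\ge2^{\beta n}$ for a fixed $\beta\in(0,1]$, then, with probability tending to $1$,*
$$A(n;N)\le\big(2\beta+(1-\beta)\log_2 9+o(1)\big)\frac n{\log_2n}.$$

*The same holds for $B$-matrices.*

**Proof of Theorem 4.** Take $\delta$ from Theorem 2, applied with a constant between $c$ and $\log_2 9$. Choose $\delta'\in(0,\frac12)$ whose binary entropy is at most $\delta/2$. At most $2^{\delta ns/2}$ matrices differ from a given one in at most $\delta'ns$ entries. Hence
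$$\mathbf P(D\le\delta'ns)\le2^{-\delta ns/2}.$$

For the upper bound, overwrite the entries counted in (5.1) with their prescribed values. The block $(0,0)$ is left as it is, and it is an $A$-matrix with probability tending to $1$. ∎

**Proof of Theorem 5.** (a) Let $0<c<\log_2 9$ and $s=\lfloor cn/\log_2n\rfloor$. If at most $s$ of the rows form a solution, then so do some $s$ of them. By Theorem 2 this has probability at most $N^s2^{-\delta(c)ns}$, which tends to $0$. For $c>\log_2 9$, the first $\lceil cn/\log_2n\rceil$ rows suffice with probability tending to $1$, by [1].

(b) Call a matrix $R$ of zeros and ones *strong* if $Rz$ is a non-constant vector for every nonzero $z$ with entries in $\{-1,0,1\}$. A strong matrix is both an $A$-matrix and a $B$-matrix.

The union bound of [1] applies to this property too. If $z$ has $r$ nonzero entries, its product with a random row takes any given value with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}$. So a random $s\times n$ matrix fails to be strong with probability at most

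$$\sum_{r=1}^n\binom nr2^r(r+1)^{-(s-1)/2}\le2^{o(n/\log n)-(s-1)/2}+3^n\Big(\frac n{\log^2n}\Big)^{-(s-1)/2},\tag{6.1}$$

where the sum has been split at $r=n/\log^2n$. This tends to $0$ under (1.1) if $c>\log_2 9$.

Fix $0<\beta'<\beta$ and $c'>\log_2 9$, and put $n_1=\lfloor\beta'n\rfloor$. Call the first $n_1$ digits of a row its *prefix*. Fix an $A$-matrix $M_1$ with $n_1$ columns and $A(n_1)$ rows. Any given prefix occurs among the $N$ rows at least $2^{(\beta-\beta')n}$ times in expectation. By Chebyshev's inequality, with probability tending to $1$ the zero prefix and every row of $M_1$ each occur at least $n$ times.

Looking only at prefixes, select one row for each row of $M_1$, and $\lceil c'(n-n_1)/\log_2n\rceil$ further rows with zero prefix. The selected matrix has the form

$$M=\begin{pmatrix}M_1&*\\0&R\end{pmatrix}.$$

Here $R$ is uniformly random, so by (6.1) it is strong with probability tending to $1$.

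Suppose that $R$ is strong, that $z=(z',z'')$ has entries in $\{-1,0,1\}$, and that $Mz$ is constant. Then $Rz''$ is constant, so $z''=0$ and the constant is $0$. Hence $M_1z'=0$, and $z'=0$. Thus $M$ is strong. By (1.2) it has $(2\beta'+(1-\beta')c'+o(1))n/\log_2n$ rows. It remains to let $\beta'\to\beta$ and $c'\to\log_2 9$. ∎

One may also select columns instead of rows. A set of vectors is *dissociated* if its subset sums are distinct.

**Corollary.** *Draw $N$ independent uniformly random points of $\{0,1\}^s$, where $s\log s\le N\le2^{o(s)}$. With probability tending to $1$, their largest dissociated subset has $(1+o(1))\,s\log s/\log9$ elements.*

Indeed, for $n=\lceil(1+\varepsilon)s\log s/\log9\rceil$, Theorem 1 bounds the probability that some $n$ of the points are dissociated by $N^n2^{-\delta ns}\to0$. On the other hand, the first $\lfloor(1-\varepsilon)s\log s/\log9\rfloor$ points are dissociated with probability tending to $1$, by [1]. For the whole cube, (1.2) gives $\log4$ in place of $\log9$.

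## Remark on related work

The closest earlier results are Theorems 1 and 2 of [1], to whose probabilistic form our Theorem 2 is a converse. Lev and Yuster [5] obtained the same constant for dissociated subsets of the cube, again by a union bound. The Corollary shows that their size is the true maximum inside a random set of subexponential size. Cohen [6] has recently sharpened the lower bound for the number of rows of a $B$-matrix and estimated the expected number of collisions of a random one. We have not found the counting question in the literature.

Relations in random rectangular matrices are usually found by the second moment method, as in work on discrepancy such as [7]. That method alone does not give failure probabilities as small as (1.3). Probabilities exponentially small in the number of entries are known for a different event, that of a large defect in rank; see Hunter, Kwan, Sauermann and Sawhney [9], who extend work of Rudelson [8].

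Several of our tools have precedents.

- Lemma 1 is related to Chang's lemma on large spectra [10], and to the coordinate-by-coordinate method of Rao and Yehudayoff [11] for anticoncentration over large subsets of the cube.
- The comparison with a lazy distribution in Lemma 3 comes from Kahn, Komlós and Szemerédi [12], who built on work of Halász.
- Inequality (3.1) is an approximate form of the classical trace bound for the rank, discussed by Alon [13]. Lemma 5 is in the spirit of Turán's lower bounds for power sums.

The lower bounds of § 5 and the constructions of § 6 combine the matrices of [1] with those of [2] and [3].

## Summary

Let $s\sim cn/\log_2n$, with $c$ fixed and $2<c<\log_2 9$. Among all $s\times n$ matrices of zeros and ones, the proportion that solve the non-adaptive coin-weighing problem is $2^{-\Theta(ns)}$. The same holds for the proportion whose rows determine every vertex of the $n$-cube by its distances. For $c>\log_2 9$ both proportions were known to tend to $1$. It follows that the constant $\log_2 9$ of the random construction cannot be lowered by changing $o(ns)$ entries, or by selecting the rows from $2^{o(n)}$ random candidates.
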